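# Error Feedback Changes What Sparsified SGD Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsified SGD with error feedback is known to attain the asymptotic rate of uncompressed SGD. We ask whether it also selects the same model when the objective has many minimizers. We answer this for the methods of Murata and Suzuki, S-SGD-EF and its accelerated version S-SNAG-EF, by deriving their exact dynamics along a manifold of minimizers as the number of processors grows. The cumulative compression error adds an explicit drift to the uncompressed dynamics. For sparse regression with a diagonal linear network, we determine up to constants how many samples are needed for the true model to attract these dynamics. Sending $k$ of $d$ coordinates with error feedback multiplies this number by as much as $(d/k)^2$, whereas the same sparsification without feedback incurs no such factor. There are also sample sizes at which SGD recovers the true model from every start, while S-SGD-EF unlearns it at vanishing training error.

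## 1 Introduction

In data-parallel training, $P$ processors exchange $d$-dimensional gradients at every iteration, and this exchange can dominate the running time. *Sparsification* sends only $k$ coordinates. Unbiased random sparsification (S-SGD) pays for the saving with a variance that is $d/k$ times larger. *Error feedback* stores the compression error and returns it in later messages, which removes this factor from the leading term of the rate [2, 3].

Murata and Suzuki [1] combine unbiased sparsification with a damped feedback, similar to that of [4]. The errors stored by different processors are then uncorrelated, so their average has second moment of order $1/P$. With enough processors, their nonconvex analysis of S-SGD-EF permits step sizes as large as those of uncompressed SGD, up to a constant, at any compression ratio.

Their motivation is the generalization of the learned model. However, an overparameterized objective has a continuum of minimizers, and a convergence rate does not say which one is returned. SGD moves among them under the influence of its sampling noise [10, 11], whose variance is also of order $1/P$. The goal of this paper is to determine how the stored error competes with that noise, and what this costs in data.

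**Main contribution.** We derive the limit dynamics of both methods of [1] for every fixed compression ratio and stable step size (Theorem 4.2). We then analyse these dynamics on a standard test problem, the recovery of an $s$-sparse vector by a diagonal linear network trained with label noise (Theorems 5.1 and 5.2).

> Without error feedback, $O(s\log d)$ samples make the true model attracting at every compression ratio. With error feedback, the threshold is $\Theta((1+\Lambda^2)s\log d)$ for an explicit $\Lambda$ that can be of order $d/k$.

| Method | $\Lambda$ | Sample threshold is $O(s\log d)$ |
|---|---|---|
| SGD, accelerated SGD | $0$ | always |
| S-SGD | $0$ | for every $k$ |
| S-SGD-EF | $\min\{d/k,\ \eta(d/k)^2\}$ | iff $k/d\gtrsim\eta^{1/2}$ |
| S-SNAG-EF | $\lambda^3(d/k)^4$ | iff $k/d\gtrsim\lambda^{3/4}$ |

*Table 1: Theorem 5.1 for the damping $\gamma=\Theta(k/d)$ used in [1]. Here $\eta$ is the step size, and $\lambda\lesssim k/d$ is the larger step size of the accelerated method. The exponents $1/2$ and $3/4$ also occur in the sufficient communication budgets of [1, Table 1].*

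**Related Work.** The closest result is that of Karimireddy et al. [3]. For linear least squares, they show that error feedback keeps the iterates near the span of the data, and so restores the minimum-norm solution found by SGD. Li et al. [5] extend this in expectation to compressed error vectors. The drift found here involves the third derivative of the objective and vanishes in that setting. Xu and Huang [6] give stability-based upper bounds on generalization error under random sparsification. Horváth and Richtárik [7] argue against error feedback for unbiased compressors on grounds of optimization speed. Gu et al. [8] propose a sharpness-aware remedy for a loss of generalization under compression. To our knowledge, no earlier work identifies the implicit bias of error feedback for nonlinear models or proves that it increases a sample threshold.

Our limit theorem follows the method of Katzenberger [9]. Li, Wang and Arora [10] brought it to SGD and used it to prove sparse recovery under label noise. The regularizer of label-noise SGD at a finite step size is due to Damian et al. [12]. Momentum and general independent noise injection are treated in [13, 14]. Orvieto et al. [15] observed that anticorrelated perturbations penalize curvature. Here the perturbation is generated by $P$ stored vectors that do not become small, and its covariance depends on the iterate and on those vectors. Logarithmic coordinates and weighted $\ell_1$ arguments for diagonal networks appear in [16, 17].

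## 2 Notation and Assumptions

The objective $F$ is the average of losses $f_{i,p}:\mathbb R^d\to\mathbb R$, where $i$ indexes the data of processor $p$. Let $f_p$ be the average over $i$, and set
$$H=\nabla^2F,\qquad G=\operatorname{avg}_{i,p}\nabla f_{i,p}\nabla f_{i,p}^\top,\qquad \Sigma=\operatorname{avg}_p\operatorname{Cov}_i(\nabla f_{i,p}).$$
For a matrix $\Xi$, the vector $\nabla^3F[\Xi]$ has entries $\operatorname{tr}(\Xi\,\partial_jH)$. The letters $c,C$ denote positive constants.

**Assumption 1.** The $f_{i,p}$ are $C^\infty$. Their gradients and Hessians are bounded on compact sets, uniformly in $i,p,P$. The functions $F,G,\Sigma$ do not depend on $P$.

This holds, for example, when a fixed collection of possibly heterogeneous partitions is replicated.

**Assumption 2.** $\Gamma$ is a smooth embedded manifold on which $\nabla F=0$. At each $z\in\Gamma$, $H(z)$ is positive semidefinite, its kernel is the tangent space of $\Gamma$, and its positive eigenvalues are stable in the sense of Section 3.

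We write $\Pi$ for the orthogonal projector onto that tangent space.

## 3 Algorithms

We put the methods of [1], with constant parameters, in a common form. The state $X_t$ consists of $r\in\{1,2\}$ blocks in $\mathbb R^d$, the first of which is the iterate $x_t$. Vectors and matrices of size $r$ act on the block index.

**Sparsification.** Let $\omega=rd/k$. The operator $\mathcal C_{t,p}$ keeps a uniformly random set of $k/r$ coordinates in each block and multiplies them by $\omega$. These choices are independent across blocks, processors and iterations. For a block matrix $Y$, the matrix $\mathcal D(Y)=\mathbb E[(I-\mathcal C)Y(I-\mathcal C)]$ is block diagonal, with
$$\mathcal D(Y)_{ll}=\frac{\omega-1}{d-1}\big(d\operatorname{diag}Y_{ll}-Y_{ll}\big).$$

**Error feedback.** Let $0<\gamma\le1/\omega$ and $m_{0,p}=0$. Each processor draws a fresh index $i$, and
$$\begin{aligned}
g_{t,p}&=h\,\nabla f_{i,p}(x_{t-1})+\gamma m_{t-1,p},\\
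X_t&=R\big(X_{t-1}-\operatorname{avg}_p\mathcal C_{t,p}g_{t,p}\big),\\
m_{t,p}&=R\big((1-\gamma)m_{t-1,p}+g_{t,p}-\mathcal C_{t,p}g_{t,p}\big).
\end{aligned}\tag{1}$$
S-SGD-EF is the case $r=1$, $R=1$, $h=\eta$. Setting $\gamma=0$ instead gives S-SGD.

**Acceleration.** S-SNAG-EF, as analysed in [1, Appendix B], is the case $r=2$, with $X=(x,(1-\beta)z+\beta x)$ in the notation of that paper and
$$h=\begin{pmatrix}\eta\\ \lambda\end{pmatrix},\qquad R=\begin{pmatrix}1-\alpha&\alpha\\ \beta(1-\alpha)&1-\beta(1-\alpha)\end{pmatrix}.$$
Its tuning is $\lambda=\frac12\sqrt{\eta/\mu}$, $\alpha=\lambda\mu/(2+\lambda\mu)$ and $\beta=\lambda\mu/(1+\lambda\mu)$, where $\mu>0$ is a parameter. For either $r$, the uncompressed method is the case $\omega=1$.

Let $\ell$ be the probability vector with $\ell^\top R=\ell^\top$, and let $\bar\eta=\ell^\top h$ be the effective step size. Put $\rho=(1-\alpha)(1-\beta)$ for $r=2$ and $\rho=0$ for $r=1$. Then $R^t=\mathbf 1\ell^\top+\rho^t(I-\mathbf 1\ell^\top)$. A curvature $\kappa>0$ is *stable* if $L_\kappa=R(I-\kappa he_1^\top)$ has spectral radius below one. For $r=1$ this means $\eta\kappa<2$.

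## 4 Convergence Analysis

We let $P\to\infty$ with all other parameters fixed. The proofs are in Appendix A.

At a point of $\Gamma$, the second moments $M$ of the stored errors and $Q$ of the new compression errors are determined by
$$Q=\mathcal D(hh^\top\otimes G+\gamma^2M),\qquad M=R\big((1-\gamma)^2M+Q\big)R^\top.\tag{2}$$
For $t\ge0$, define
$$\varphi_t(\kappa)=e_1^\top L_\kappa^tRh,\qquad \chi_{t,l}=(1-\gamma)^t(R^{t+1})_{1l},\qquad \psi_{t,l}(\kappa)=\chi_{t,l}-\kappa\sum_{i<t}\varphi_{t-1-i}(\kappa)\chi_{i,l}.$$
At curvature $\kappa$, the sequence $-\varphi_t$ is the response of the iterate to one sampling error. The sequence $\psi_{t,l}$ is its response to one compression error in block $l$. The resulting covariances are
$$\Xi_0=\sum_t\varphi_t(H)\Sigma\varphi_t(H),\qquad \Xi_1=\sum_{t,l}\psi_{t,l}(H)Q_{ll}\psi_{t,l}(H),$$
where $\Xi_0$ is used only when $\Pi\Sigma=0$.

**Proposition 4.1.** *Equation (2) has a unique solution. For S-SGD-EF, $Q=\gamma(2-\gamma)M$ and*
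$$\Xi_1-(I-\eta H)\Xi_1(I-\eta H)=\gamma(\Psi M+M\Psi),\qquad \Psi=\eta H\big(\gamma I+(1-\gamma)\eta H\big)^{-1}.\tag{3}$$

**Theorem 4.2 (Limit dynamics).** *Let Assumptions 1 and 2 hold, and start every block of $X_0$ at $z_0\in\Gamma$. Then $x_{\lfloor\tau P\rfloor}$ converges in law to a diffusion $Z_\tau$ on $\Gamma$, locally uniformly before the lifetime of $Z$. Its generator is*
$$\mathcal L=\mathcal L_0-\frac{\bar\eta}{2}\big\langle\Pi\nabla^3F[\Xi_1],\nabla\big\rangle,$$
*where $\mathcal L_0$ is the generator for the uncompressed method. If $\Pi\Sigma=0$ on $\Gamma$, then*
$$\dot Z=-\frac{\bar\eta}{2}\,\Pi\nabla^3F[\Xi_0+\Xi_1].\tag{4}$$
*The limit of S-SGD is that of SGD with $\Sigma$ replaced by $\Sigma+\mathcal D(G)$.*

*Remark.* Feedback removes the extra diffusion caused by sparsification, but leaves a drift on the same time scale as the motion of SGD. Since $G$ includes the disagreement between processors, this drift can be present even with exact local gradients.

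*Remark.* Under label noise, $G=\Sigma=\sigma^2H$ on $\Gamma$, and small-step SGD descends $\operatorname{tr}H$ [10, 11]. For S-SGD-EF with $\eta\to0$, we have $\Xi_1=M+o(\eta^2)$. To leading order, the additional drift therefore descends $\sum_jH_{jj}^2-O(1/d)\|H\|_F^2$.

## 5 Application to Sparse Regression

Let $D=d/2$, and let $A\in\{\pm1\}^{n\times D}$ have independent uniform entries. The target $\theta^*\in\{0,1\}^D$ has support $S$ of size $s\ge1$, and $y=A\theta^*$. The network has parameters $x\in\mathbb R^d$ and predictor
$$\theta(x)_j=w_j-w_{j+D},\qquad w_j=x_j^2.$$
At every iteration, each processor draws a row $i$ and a random sign, and uses the loss $\frac18((A\theta(x)-y)_i\pm2\sigma)^2$, where $\sigma>0$. The test error is $\|\theta(x)-\theta^*\|^2$.

We take $\Gamma$ to be the set of entrywise positive $x$ with $A\theta(x)=y$ and stable curvatures. The target $x^*=w^*=(\theta^*,0)$ lies in its closure. We say that the target

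- *attracts* if the probability that $Z$ lives forever and converges to $x^*$ tends to one as $z_0\to x^*$;
- *repels* if it has a neighbourhood that $Z$ leaves from every start in $\Gamma$.

For $r=1$, assume $\eta\le1/4$. For $r=2$, assume $\lambda\le c\gamma$, a condition also imposed in the analysis of [1]. Define
$$\Lambda=\omega\min\{1,\eta/\gamma\}\quad\text{(S-SGD-EF)},\qquad \Lambda=\omega(\lambda/\gamma)^3\quad\text{(S-SNAG-EF)}.$$
Here and in Appendix B, the constants $c,C$ and those in $\lesssim,\asymp$ are absolute, except that they may depend on $\mu$ when $r=2$.

**Theorem 5.1 (Sample threshold).** *Let $Cs\log d\le n\le\sqrt D$. With probability at least $1-C/d$ over $A$, the following hold.*

1. *The target attracts for both uncompressed methods, and for S-SGD with every $k\ge1$.*
2. *For S-SGD-EF and S-SNAG-EF with $\omega\ge2$ and $k\ge C$, the target attracts if $n\ge C\Lambda^2s\log d$, and repels if $n\le c\Lambda^2s\log d$.*

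For S-SGD-EF, the failure can be global and nearly complete.

**Theorem 5.2 (Unlearning).** *On the event of Theorem 5.1, the limit of SGD converges to $x^*$ from every $z_0\in\Gamma$. Suppose also that $n\le k\le d/2$ and $s\log^2d\le n\le c\Lambda^2s$. Then the limit of S-SGD-EF exists for all time from every $z_0\in\Gamma$, and*
$$\|\theta(Z_\tau)-\theta^*\|^2\ge0.9\,\|\theta^*\|^2$$
*outside a set of times of upper density at most $0.1$.*

For example, with $\eta=1/4$ and $\gamma=k/(2d)$, the upper bound on $n$ holds once $d/k\ge C\sqrt{n/s}$. The start may be arbitrarily close to the target, and $Z$ fits the training data exactly throughout.

**Why Feedback Causes the Loss.** The proofs show that each method locally descends a weighted $\ell_1$ norm $\sum_j\pi_jw_j$. We call $\pi_j$ the *price* of coordinate $j$. Under SGD, all prices are of order $1$. Under S-SGD, all are of order $\omega$, and this common factor does not affect recovery. Feedback cancels the surcharge on inactive coordinates that are nearly uncorrelated with the active ones. On an active coordinate, however, the gradient reacts to a compression error before it is repaid, and the price is of order $1+\Lambda$. The method therefore prefers to fit the data with irrelevant features.

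## 6 Conclusion

We identified the implicit bias of the two error feedback methods of [1] and found their sample thresholds for sparse recovery up to constants. The same feedback that restores the rate of SGD can destroy its generalization.

The results take $P\to\infty$ first and do not quantify how large $P$ must be. The recovery statements for S-SGD and S-SNAG-EF are local. The analysis uses unbiasedness and does not cover top-$k$ compression.

## A Analysis of the Limit Dynamics

In this appendix, constants may depend on everything except $P$ and $t$. Put $m_t=\operatorname{avg}_pm_{t,p}$ and $Y_t=(X_t,m_t)$, and define the two noises
$$\xi_t^0=\operatorname{avg}_p\nabla f_{i,p}(x_{t-1})-\nabla F(x_{t-1}),\qquad \xi_t=\operatorname{avg}_p(I-\mathcal C_{t,p})g_{t,p}.$$
Given the past, they are centered and uncorrelated. Equation (1) becomes $Y_t=T(Y_{t-1})+\epsilon_t$, where
$$T(X,m)=\big(R(X-h\nabla F(x)-\gamma m),\ (1-\gamma)Rm\big),\qquad \epsilon_t=\big(R(\xi_t-h\xi_t^0),\ R\xi_t\big).$$
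We identify $z\in\Gamma$ with the fixed point $(\mathbf 1z,0)$ of $T$.

### A.1 Analysis of the Noiseless Map

The following lemma is a version of a result of Falconer [18].

**Lemma A.1.** *Near any compact subset of $\Gamma$, the iterates $T^t$ converge exponentially, with all derivatives, to a map $\Phi$ into $\Gamma$ satisfying $\Phi\circ T=\Phi$. There is also a $t_0$ such that, in this neighbourhood,*
$$\operatorname{dist}(T^{t_0}Y,\Gamma)\le\tfrac12\operatorname{dist}(Y,\Gamma).\tag{5}$$

*Proof.* On $\Gamma$, the Jacobian $\partial T$ is block triangular in an eigenbasis of $H$, with diagonal blocks $L_\kappa$ and $(1-\gamma)R$. Its eigenvalue $1$ has multiplicity $\dim\Gamma$, with the tangent space as eigenspace. All other eigenvalues lie in the open unit disc. Its powers thus converge, locally uniformly, to a projection onto the tangent space. Taylor expansion at the nearest point of $\Gamma$ gives (5). Since $\|TY-Y\|=O(\operatorname{dist}(Y,\Gamma))$, the iterates converge uniformly and exponentially on a smaller neighbourhood.

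Along an orbit, $\partial T$ differs from the power-bounded matrix $\partial T(\Phi(Y))$ by a summable error. Products of consecutive Jacobians are therefore bounded. By the chain rule and induction on the order, each derivative of $T^t$ grows at most polynomially in $t$. Finally, apply the interpolation inequality $\|u\|_{C^j}^2\le C\|u\|_{C^0}\|u\|_{C^{2j}}$ on small balls to $u=T^{t+1}-T^t$. ∎

### A.2 Analysis of the Compression Error

**Proof of Proposition 4.1.** By Jensen's inequality, $R$ is nonexpansive in the norm $(\sum_l\ell_l\|m_l\|_q^q)^{1/q}$. The operator $I-\gamma\mathcal C$ multiplies each entry by $1-\gamma\omega\in[0,1)$ with probability $1/\omega$, and by $1$ otherwise. Hence $R(I-\gamma\mathcal C)$ is a strict contraction in $q$-th mean for $q=2,4$. In particular,
$$\mathcal TM=\mathbb E\big[R(I-\gamma\mathcal C)M(I-\gamma\mathcal C)R^\top\big]=R\big((1-\gamma)^2M+\gamma^2\mathcal D(M)\big)R^\top$$
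has spectral radius below one. Equation (2) therefore has a unique solution, which is linear in $G$.

For $r=1$, $\Xi_1$ is the limiting covariance of $u_t$ in the system
$$u_t=(I-\eta H)u_{t-1}-\gamma m_{t-1}+\xi_t,\qquad m_t=(1-\gamma)m_{t-1}+\xi_t,$$
started from zero and driven by white noise of covariance $Q=\gamma(2-\gamma)M$. The limiting cross-covariance $N=\mathbb E\,um^\top$ solves $N=(1-\gamma)((I-\eta H)N-\gamma M)+Q$. Thus $N=\gamma(\gamma I+(1-\gamma)\eta H)^{-1}M$, and $M-(I-\eta H)N=\Psi M$. The left side of (3) equals
$$2\gamma M-\gamma(I-\eta H)N-\gamma N^\top(I-\eta H),$$
which proves (3). ∎

Fix a compact neighbourhood $\Gamma_0\subset\Gamma$ of $z_0$. Let $t_*$ be the first time that $\|\epsilon_t\|>P^{-1/8}$ or $\Phi(Y_t)\notin\Gamma_0$. By (5) and induction,
$$\operatorname{dist}(Y_t,\Gamma)+\|Y_t-Y_{t-1}\|=O(P^{-1/8})\qquad(t<t_*).\tag{6}$$
A cutoff far from $\Gamma_0$ does not affect the stopped process. We may thus assume that all gradients and Hessians are globally bounded.

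**Lemma A.2.** *We have $\mathbb E\|\epsilon_t\|^4=O(P^{-2})$. For some $\vartheta<1$, uniformly in $t$,*
$$\mathbb E\Big[\mathbf 1_{t\le t_*}\big\|P\,\mathbb E_{t-1}[\xi_t\xi_t^\top]-Q(x_{t-1})\big\|\Big]\le C\vartheta^t+o(1).$$

*Proof.* The vector $m_{t,p}$ equals $R(I-\gamma\mathcal C_{t,p})m_{t-1,p}$ plus a bounded term. The contraction above gives $\sup_{t,p}\mathbb E\|m_{t,p}\|^4\le C$. The processors are conditionally independent, and the first claim follows.

Let $M_t=\operatorname{avg}_pm_{t,p}m_{t,p}^\top$ and $N_t=\operatorname{avg}_pm_{t,p}\nabla f_p(x_t)^\top$. Below, errors are measured in $L^1$ on $\{t<t_*\}$ and are uniform in $t$. Conditional independence and (6) give
$$N_t=(1-\gamma)RN_{t-1}+O(P^{-1/8}).$$
Since $N_0=0$, we obtain $N_t=o(1)$. The cross terms in the second moment of $g_{t,p}$ are thus negligible on average, so
$$M_t=\mathcal TM_{t-1}+R\,\mathcal D\big(hh^\top\otimes G(x_{t-1})\big)R^\top+o(1).$$
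By (2) and (6), $M_t-M(x_t)=\mathcal T(M_{t-1}-M(x_{t-1}))+o(1)$. Hence $M_t-M(x_t)=O(\vartheta^t)+o(1)$. Finally,
$$P\,\mathbb E_t[\xi_{t+1}\xi_{t+1}^\top]=\mathcal D\big(hh^\top\otimes G(x_t)+\gamma^2M_t\big)+O(\|N_t\|).\qquad∎$$

### A.3 Proof of Theorem 4.2

By Lemma A.2, the probability that $\|\epsilon_t\|>P^{-1/8}$ for some $t\le\tau P$ is $O(P^{-1/2})$. Let $u$ be smooth, and extend $u\circ\Phi$ from a neighbourhood of $\Gamma_0$ to a smooth function with compact support. Since $\Phi\circ T=\Phi$, its increment at a time $t\le t_*$ is
$$\partial(u\circ\Phi)[\epsilon_t]+\tfrac12\partial^2(u\circ\Phi)[\epsilon_t,\epsilon_t]+O(\|\epsilon_t\|^3),$$
with derivatives taken at $T(Y_{t-1})$. The first term is a martingale difference, and the remainders sum to $O(P^{-1/2})$ in mean.

By Lemma A.2 and (6), the accumulated conditional drift and covariance of $\Phi(Y_{\lfloor\tau P\rfloor})$ approach those of the generator
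$$\mathcal Lu=\tfrac12\mathbb E\,\partial^2(u\circ\Phi)\big[(-Rh\xi^0,0)^{\otimes2}+(R\xi,R\xi)^{\otimes2}\big].\tag{7}$$
Here $\xi^0$ and $\xi$ are centered, with covariances $\Sigma$ and $Q$. The coefficients are smooth, so the diffusion matrix has a locally Lipschitz square root and the martingale problem is locally well posed. The jumps also vanish. The diffusion approximation theorem [19, Chapter 7, Theorem 4.1] gives convergence before exit from the interior of $\Gamma_0$. Equation (6) transfers it to $x_t$, and we exhaust $\Gamma$ by compact sets.

On $\{m=0\}$, $T$ is the uncompressed map. The first term of (7) is therefore $\mathcal L_0$. To evaluate the second term, iterate $T$ from $(\mathbf 1z+\delta X',\delta m')$, where $\Pi\ell^\top(X'-m')=0$. Each step changes $\ell^\top(X-m)$ by $-\bar\eta\nabla F(x)$. The limit is thus
$$\Phi_\delta=z+\delta\ell^\top(X'-m')-\bar\eta\sum_{t\ge0}\nabla F(x_t).$$
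Lemma A.1 permits termwise differentiation at $\delta=0$. Since $\Pi H=0$, we have $\Pi\Phi'_0=0$. But $\Phi'_0$ is tangent to $\Gamma$, so it vanishes. Consequently $\Phi''_0$ is also tangent, and
$$\Phi''_0=-\bar\eta\,\Pi\sum_t\nabla^3F[x'_tx_t'^\top],\qquad x'_t=\partial_\delta x_t|_{\delta=0}.$$

For the direction $(R\xi,R\xi)$, we have $x'_t=\sum_l\psi_{t,l}(H)\xi_l$, which gives the claimed drift. If $\Pi\Sigma=0$, the same calculation applies to $(-Rh\xi^0,0)$, with $x'_t=-\varphi_t(H)\xi^0$. This proves (4).

For S-SGD, use the state $x$ alone. Its noise has conditional covariance exactly $\eta^2(\Sigma+\mathcal D(G))/P$, and the same argument applies. ∎

## B Analysis for Sparse Regression

Put $B=[A,-A]/\sqrt n$, with unit columns $b_j$, and define
$$J=B\operatorname{diag}(x),\qquad W=\operatorname{diag}(w),\qquad K=JJ^\top=BWB^\top.$$
Up to an additive constant, $F=\frac18\|B(w-w^*)\|^2$. On $\Gamma$, we have $H=J^\top J$, $\operatorname{diag}H=W$ and $G=\Sigma=\sigma^2H$. For any scalar function $u$,
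$$(Hu(H))_{jj}=w_j\,b_j^\top u(K)b_j.\tag{8}$$
The parameter $\sigma$ only rescales time. We set $\sigma=1$ and measure time in units of $\bar\eta^{-2}$.

We use the following properties of $A$, which hold together with probability at least $1-C/d$.

- **(D1)** The spectrum of $B_S^\top B_S$ lies in $[3/4,5/4]$, and $\|B\|^2\lesssim d/n$. Also, $\langle b_i,b_j\rangle^2\lesssim(\log d)/n$ unless $i\equiv j\pmod D$. See [20, Theorem 4.6.1] and Hoeffding's inequality.
- **(D2)** Every $\Delta\in\ker A$ satisfies $\|\Delta\|_2\lesssim\sqrt{(\log d)/n}\,\|\Delta\|_1$ [21].
- **(D3)** Every $u\in\mathbb R^n$ equals $A\theta$ for some $\theta$ supported outside $S$ with $\|\theta\|_1\lesssim\|u\|_\infty+\|u\|_2/\sqrt{\log d}$. This is the random polytope inclusion of [22], applied to the columns outside $S$ and using $D\ge n^2$.
- **(D4)** Every $u\in\mathbb R^n$ equals $A\theta$ for some $\theta$ with $\|\theta\|_\infty\lesssim\|u\|_2/d$.

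For (D4), duality reduces the claim to $\|A^\top u\|_1\gtrsim D$ on the unit sphere. For a fixed $u$, Khintchine's inequality and subgaussian concentration give this with failure probability $e^{-cD}$. A net of size $e^{Cn}$ and (D1) make it uniform. In particular, $B$ has rank $n$, so $K$ is positive definite on $\Gamma$ and Assumption 2 holds.

### B.1 Analysis of the Prices

**Lemma B.1.** *For each method there are prices $\pi(w)\in\mathbb R^d$ such that*
$$\langle\nu,\log w_\tau-\log w_0\rangle=\Big\langle\nu,\ \mathcal M_\tau-\int_0^\tau\pi(w_{\tau'})\,d\tau'\Big\rangle\quad\text{for all }\nu\in\ker B.\tag{9}$$
*Except for S-SGD, $\mathcal M=0$ and $\pi_j=2(H\Xi)_{jj}/(\bar\eta w_j)$, where $\Xi=\Xi_0+\Xi_1$. For S-SGD, $\mathcal M$ is a continuous martingale with bounded quadratic variation rate, and $\omega\le\pi_j\le2\omega$ near $x^*$.*

*Proof.* Let $u(x)=\langle\nu,\log w\rangle$. Its gradient $2\nu/x$ is tangent to $\Gamma$. Along $\Gamma$, $H=\operatorname{diag}(x)B^\top B\operatorname{diag}(x)$. For this expression and a fixed $\Xi$, we have $x_j\partial_j\operatorname{tr}(H\Xi)=2(H\Xi)_{jj}$. Equation (4) now gives the first claim.

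For S-SGD, put $\Sigma'=H+\mathcal D(H)$. Then $\Sigma'_{jj}=\omega w_j$ and $\Sigma'\preceq H+\omega W$. A gradient step multiplies $x_j$ by $1-\eta\,\partial_jF/x_j$, and the vector $\nabla F/x$ is orthogonal to $\nu$. Expanding the logarithm and summing along the orbit gives
$$u(\Phi(x+\delta))=u(x+\delta)-\eta^2\sum_{t,j}\frac{\nu_j}{w_j}\big(H(I-\eta H)^t\delta\big)_j^2+O(\|\delta\|^3).$$
Equation (7) therefore yields (9) with
$$\pi_j=\omega+\frac{\eta^2}{w_j}\sum_t\big(H(I-\eta H)^t\Sigma'(I-\eta H)^tH\big)_{jj}.$$
Near $x^*$, we have $\|H\|,\|W\|\le2$. The last term then lies between $0$ and $\eta\|\Sigma'\|\le\omega$. The quadratic variation rate of $\langle\nu,\mathcal M\rangle$ is $4(\nu/x)^\top\Sigma'(\nu/x)\le4\omega\|\nu\|^2$. ∎

Now consider the methods with feedback. Put $k_{ll'}=\sum_t(1-\gamma)^{2t}(R^{t+1})_{ll'}^2$. Equation (2) gives $Q_{ll}=a_lW+a'_l(H-W)$, where
$$a_l=(\omega-1)\Big(h_l^2+\gamma^2\sum_{l'}k_{ll'}a_{l'}\Big),\qquad a'_l=-\frac{\omega-1}{d-1}\Big(h_l^2+\gamma^2\sum_{l'}k_{ll'}a'_{l'}\Big).\tag{10}$$
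Since $\gamma\omega\le1$, we have $(\omega-1)\gamma^2\sum_{l'}k_{ll'}\le1/2$. Iterating (10) from zero shows that
$$(\omega-1)h_l^2\le a_l\le2\omega\max_{l'}h_{l'}^2,\qquad |a'_l|\le a_l/(d-1).$$
Thus $Q_{ll}=q_lW+a'_lH$, with $q_l=a_l-a'_l\asymp a_l$. Define the scalar variances
$$v_0(\kappa)=\kappa\sum_t\varphi_t(\kappa)^2,\qquad v_1(\kappa)=\sum_{t,l}q_l\psi_{t,l}(\kappa)^2.$$

**Lemma B.2.** *Every $\kappa\in[1/2,2]$ is stable, with $v_0(\kappa)\asymp\bar\eta$ and $v_1(\kappa)\asymp\bar\eta\Lambda$. All sufficiently small $\kappa>0$ are stable. As $\kappa\downarrow0$, $v_0(\kappa)\to\bar\eta/2$ and $v_1(\kappa)$ stays bounded.*

*Proof.* As $\kappa\downarrow0$, perturbation of the simple eigenvalue $1$ of $R$ gives stability and
$$\varphi_t=(\bar\eta+o(1))(1-\bar\eta\kappa+O(\kappa^2))^t+O(\vartheta^t)$$
for some $\vartheta<1$. Hence $v_0\to\bar\eta/2$ and $\kappa\|\varphi\|_1$ is bounded. Young's convolution inequality then bounds $v_1$.

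Now let $\kappa\in[1/2,2]$. For $r=1$, a geometric sum and the scalar case of (3) give
$$v_0=\frac{\eta}{2-\eta\kappa},\qquad v_1=\frac{2q_1}{(2-\gamma)(2-\eta\kappa)(\gamma+(1-\gamma)\eta\kappa)}.$$
Since $q_1\asymp\omega\eta^2$, the claim follows.

For $r=2$, we have $\eta\asymp\lambda^2$, $\bar\eta\asymp1-\rho\asymp\lambda$ and $\ell_1\asymp\ell_2\asymp1$. Moreover,
$$L_\kappa=I+\lambda N_\kappa+O(\lambda^2),\qquad N_\kappa=\begin{pmatrix}-\mu/2&\mu/2\\ \mu-\kappa&-\mu\end{pmatrix}.$$
This matrix has negative trace and determinant $\mu\kappa/2>0$. For small $\lambda$, it follows that $L_\kappa$ has spectral radius below one and $|\varphi_t|\lesssim\lambda e^{-c\lambda t}$. Also, $\varphi_t=\lambda(e^{\lambda tN_\kappa})_{12}+O(\lambda^2)$ for $t\le1/\lambda$. Together these give $\|\varphi\|_2^2\asymp\lambda$.

Next, $\chi_{t,1}\asymp(1-\gamma)^t$ and $\chi_{t,2}=\ell_2(1-\gamma)^t(1-\rho^{t+1})$. Since $\lambda\le c\gamma$,
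$$\|\chi_{\cdot,2}\|_2^2\asymp\lambda^2/\gamma^3,\qquad \|\chi_{\cdot,l}\|_1\lesssim\gamma^{-1/2}\|\chi_{\cdot,l}\|_2\quad(l=1,2).$$
Young's inequality gives $\|\psi_{\cdot,l}-\chi_{\cdot,l}\|_2\lesssim\sqrt{\lambda/\gamma}\,\|\chi_{\cdot,l}\|_2$. Therefore $v_1\asymp\bar v$, where $\bar v=k_{11}a_1+k_{12}a_2$. Here $k_{12}a_2\asymp\omega\lambda^4/\gamma^3$, while (10) gives $k_{11}a_1\le\omega\eta^2/\gamma+\bar v/2$. Thus $\bar v\asymp\omega\lambda^4/\gamma^3\asymp\bar\eta\Lambda$. ∎

**Proposition B.3.** *For the feedback methods, in a sufficiently small neighbourhood of $x^*$,*
$$\pi_j\asymp1+\Lambda\quad(j\in S),\qquad 1\lesssim\pi_j\lesssim1+\Lambda\|B_S^\top b_j\|^2\quad(j\notin S).$$
*The same holds for the uncompressed methods with $\Lambda=0$.*

*Proof.* Here $o(1)$ refers to $w\to w^*$ with all parameters fixed. By (D1), the spectrum of $K$ approaches $\{0\}\cup[3/4,5/4]$. Split $\Xi=\Xi'+\Xi''$, where
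$$\Xi'=v_0(H)+\sum_{t,l}a'_lH\psi_{t,l}(H)^2,\qquad \Xi''=\sum_{t,l}q_l\psi_{t,l}(H)W\psi_{t,l}(H).$$
On the spectrum of $K$, the scalar function in the second term of $\Xi'$ has absolute value at most $C\kappa v_1(\kappa)/d\le C\bar\eta/k+o(1)$. By (8), Lemma B.2 and $k\ge C$, the matrix $\Xi'$ contributes $\asymp1$ to every price. The uncompressed methods have only the term $v_0(H)$, so their claim follows.

Let $j\in S$. The matrix $W$ differs by $o(1)$ from the spectral projector $E$ of $H$ onto eigenvalues in $[1/2,2]$, and $E_{jj}\to1$. Since $v_1$ is bounded on the spectrum,
$$(H\Xi'')_{jj}=(Hv_1(H)E)_{jj}+o(1)\asymp\bar\eta\Lambda.$$

Now let $j\notin S$. Writing the linearized recursion with $R$ in place of $L_\kappa$ gives
$$\psi_{t,l}(\kappa)=\chi_{t,l}-\kappa\sum_{t'<t}\big(\bar\eta-(\bar\eta-\eta)\rho^{t-t'}\big)\psi_{t',l}(\kappa).$$
Letting $t\to\infty$ shows that $\kappa\sum_t\psi_{t,l}(\kappa)=0$ on the spectrum of $H$. Fix $i,l$ and put $u_t=(H\psi_{t,l}(H))_{ji}$. Then $\sum_tu_t=0$, and hence
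$$\sum_tu_t\,\psi_{t,l}(H)_{ji}=\mathbf 1_{i=j}\sum_t\chi_{t,l}u_t+\frac\eta2\sum_tu_t^2+\frac{\bar\eta-\eta}{2}\sum_{t,t'}\rho^{|t-t'|}u_tu_{t'}.$$
The last two terms are nonnegative. Their sum is at most $\frac{\bar\eta}{1-\rho}\sum_tu_t^2\lesssim\sum_tu_t^2$.

Multiply this identity by $q_lw_i$ and sum over $i,l$ to obtain $(H\Xi'')_{jj}$. By (8), the first term contributes $O(w_j^2)=o(w_j)$. The other two contribute a nonnegative amount bounded by
$$C(H^2v_1(H))_{jj}=Cw_j\,b_j^\top Kv_1(K)b_j\le w_j\big(C\bar\eta\Lambda\|B_S^\top b_j\|^2+o(1)\big).\qquad∎$$

### B.2 Proof of Theorem 5.1

Choose a small closed neighbourhood $\mathcal U$ of $w^*$ in which the price bounds hold, every positive interpolator belongs to $\Gamma$, and $1/2\le w_j\le2$ on $S$.

The process cannot end while it remains in $\mathcal U$. Indeed, take $\nu=w_\tau-w_0$ in (9). The right side is bounded on bounded time intervals. The left side is a sum of nonnegative terms and would diverge if any $w_j$ approached zero.

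**Attraction.** Put $\zeta=\sum_{j\notin S}w_j$ and $\varepsilon_n=C\sqrt{s\log d/n}\le1$. For $\Delta=\theta(x)-\theta^*$, property (D2) gives $\|\Delta_S\|_1\le\varepsilon_n\|\Delta_{S^c}\|_1\le\varepsilon_n\zeta$. Since $w_j-1=\Delta_j+w_{j+D}$ on $S$,
$$\sum_{j\in S}(1-w_j)_+\le\varepsilon_n\zeta,\qquad \sum_{j\in S}|w_j-1|\le2\zeta.\tag{11}$$

Let $\pi_-$ bound all prices from below in $\mathcal U$, and let $\pi_+$ bound those on $S$ from above. We can take $\pi_+/\pi_-\lesssim1$ in part 1 and $\pi_+/\pi_-\lesssim1+\Lambda$ in part 2. The hypotheses for attraction thus imply $\varepsilon_n\pi_+\le\pi_-/2$.

Take $\nu=w_\tau-w^*$ in (9). By the log-sum inequality, $(w_j-1)\log w_j\ge0$ and (11), the left side is at least $\zeta_\tau\log(\zeta_\tau/\zeta_0)-2\zeta_\tau$. The right side is at most $\zeta_\tau(3\|\mathcal M_\tau\|_\infty-\pi_-\tau/2)$. Until the process leaves $\mathcal U$, we therefore have
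$$\|w_\tau-w^*\|_1\le3\zeta_0\exp\big(2+3\|\mathcal M_\tau\|_\infty-\pi_-\tau/2\big).$$
By the exponential martingale inequality, $\sup_\tau(3\|\mathcal M_\tau\|_\infty-\pi_-\tau/4)$ is bounded in probability, uniformly in $z_0$. As $\zeta_0\to0$, the probability that the process stays in $\mathcal U$ and converges to $w^*$ tends to one.

**Repulsion.** For any $\bar w\ge0$ with $B\bar w=Bw^*$, define the relative entropy
$$V_{\bar w}(w)=\sum_j\Big(\bar w_j\log\frac{\bar w_j}{w_j}-\bar w_j+w_j\Big)\ge0.$$
When $\mathcal M=0$, equation (9) gives
$$\dot V_{\bar w}=\langle\pi,\bar w\rangle-\langle\pi,w\rangle.\tag{12}$$

Put $N=n/(s\log d)$, so that $C\le N\le c\Lambda^2$. We have $\|y\|_\infty\le s$ and $\|y\|_2\lesssim\sqrt{ns}$. Property (D3) provides such a $\bar w$, supported outside $S\cup(S+D)$, with $\|\bar w\|_1\lesssim s\sqrt N$. On its support, (D1) gives $\|B_S^\top b_j\|^2\lesssim1/N$. By Proposition B.3, throughout $\mathcal U$,
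$$\langle\pi,\bar w\rangle\lesssim s\big(\sqrt N+\Lambda/\sqrt N\big),\qquad \langle\pi,w\rangle\gtrsim s\Lambda.$$
For $C$ large and $c$ small, $\dot V_{\bar w}$ is bounded above by a negative constant in $\mathcal U$. Since $V_{\bar w}\ge0$, the process must leave $\mathcal U$. ∎

### B.3 Proof of Theorem 5.2

The first two steps apply both to S-SGD-EF and to SGD, for which $M=0$.

**A global inequality.** Put $\Omega=J\Xi J^\top\succeq0$. By (3),
$$\Xi-(I-\eta H)\Xi(I-\eta H)=\eta^2H+\gamma(\Psi M+M\Psi).\tag{13}$$
We have $\gamma(2-\gamma)M=q_1W+a'_1H$, where $q_1\asymp\omega\eta^2$ and $|a'_1|\lesssim\eta^2/k$. Also, $0\preceq\Psi\preceq2I$ and $\operatorname{tr}\Psi\le2n$. The diagonal of (13) therefore gives, everywhere on $\Gamma$,
$$\pi_j=\pi_j^0+b_j^\top\Omega b_j,\qquad \pi_j^0\asymp1+\omega\Psi_{jj}.\tag{14}$$
For SGD, $\pi_j^0=1$. Put $U=\langle\pi,w\rangle=(2/\eta)\operatorname{tr}\Omega$.

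Apply (D4) to $y$, split the resulting vector into positive and negative parts, and add $\sqrt{ns}/d$ to every entry. This gives $\bar w>0$ with $B\bar w=Bw^*$ and $\|\bar w\|_\infty\lesssim\sqrt{ns}/d$. By (D1), $\|K(\bar w)\|\le C\sqrt{s/n}\le1$. Since $\omega n\le d$,
$$\langle\pi,\bar w\rangle\le C\|\bar w\|_\infty(d+\omega n)+\operatorname{tr}\Omega\le C\sqrt{ns}+U/2.$$
Equation (12) now yields
$$\dot V_{\bar w}\le C\sqrt{ns}-U/2.\tag{15}$$

**Existence for all time.** In this step, constants may depend on the trajectory. Suppose that the lifetime $\tau_1$ is finite. By (15), $w$ remains in a compact subset of the open orthant, and $\int_0^{\tau_1}U<\infty$. The prices are positive, so $\|\dot w\|=O(U)$. Hence $w$ converges to some $w^\circ>0$. The matrix $K^\circ=K(w^\circ)$ must have norm $2/\eta$, since otherwise the solution would continue.

Put $\delta=\|w-w^\circ\|$, so that $V_{w^\circ}\asymp\delta^2$. By (12) and (14),
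$$\dot V_{w^\circ}=\operatorname{tr}\big((K^\circ-K)\Omega\big)+O(\delta).$$
Let $E$ be the spectral projector of $K$ for the eigenvalues tending to $2/\eta$. We use three facts.

1. By (13), $\Omega-(I-\eta K)\Omega(I-\eta K)$ is bounded. Reading this in an eigenbasis of $K$ gives $\Omega=E\Omega E+O(1)$.
2. The projector $E$ is within $O(\delta)$ of the top spectral projector of $K^\circ$. Thus $E(2I/\eta-K^\circ)E=O(\delta^2)$.
3. We have $\Omega\succeq J\Xi_0J^\top=\eta K(2I-\eta K)^{-1}$. Thus $\operatorname{tr}(E(2I/\eta-K)\Omega)\ge\operatorname{tr}(EK)\ge1/\eta$ near $\tau_1$.

Together they give $\dot V_{w^\circ}\ge1/(2\eta)-CUV_{w^\circ}$ near $\tau_1$. The nonnegative function $V_{w^\circ}\exp(C\int U)$ is then strictly increasing, yet tends to zero. This is a contradiction.

**SGD.** By (8), $\pi_j=b_j^\top(I-\eta K/2)^{-1}b_j$. Thus $\pi$ is the gradient in $w$ of the convex function $-\frac2\eta\log\det(I-\eta K/2)$. In $\mathcal U$, (11) gives $\langle\pi,w-w^*\rangle\gtrsim\|w-w^*\|_1$. Convexity along the segment from $w^*$ to $w$ extends this inequality to all of $\Gamma$. By (12), $V_{w^*}$ decreases and $\int_0^\infty\|w-w^*\|_1<\infty$. Hence $V_{w^*}\to0$ and $w\to w^*$.

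**S-SGD-EF.** Integrate (15) and apply Markov's inequality. Outside a set of times of upper density $0.1$, we have $U\lesssim\sqrt{ns}$. At each remaining time, (14) gives
$$\|w\|_1+\omega\sum_jw_j\Psi_{jj}\lesssim\sqrt{ns}.\tag{16}$$

For $j\in S$, let $i\in\{j,j+D\}$ index the larger of the two weights, and put $u_j=\min\{1,w_i\}$. By (D1), (16) and $n\ge s\log^2d$,
$$b_i^\top Kb_i\le2w_i+C\|w\|_1(\log d)/n\le2w_i+C.$$
Equation (8) and Jensen's inequality imply
$$w_i\Psi_{ii}\ge\frac{w_i^2}{\gamma/\eta+b_i^\top Kb_i}\gtrsim\frac{u_j^2}{1+\gamma/\eta}.$$
Substituting into (16) gives $\Lambda\sum_{j\in S}u_j^2\lesssim\sqrt{ns}$. If $n\le c\Lambda^2s$ with $c$ small, the Cauchy–Schwarz inequality yields $\sum_{j\in S}u_j\le s/20$. Since $\theta_j\le w_i$, we conclude that
$$\|\theta-\theta^*\|^2\ge\sum_{j\in S}(1-u_j)^2\ge s-2\sum_{j\in S}u_j\ge0.9\,s.\qquad∎$$
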